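\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,fullpage,natbib,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{hyp}{Hypothesis}

\newcommand{\ind}{\mathbbm{1}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\tall}{\tau_{\mathrm{all}}}
\newcommand{\tseq}{\tau_{\mathrm{seq}}}
\newcommand{\tcvx}{\tau_{\mathrm{cvx}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The value of a prior ordering of the variables in sparse regression with independent Gaussian predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vague ordering of the predictors by importance is often available in high-dimensional regression, and it has been argued that using it costs little and may gain much. We determine how much, in a model with independent Gaussian predictors, Gaussian noise and $o(n)$ non-zero coefficients. The coefficients fall into finitely many groups, each with its own magnitude and its own reach down the ordering. Outside boundary cases, we find the exact limiting worst-case prediction error of the best estimator, and that of the best convex penalty. A third formula is attained by a simple sequence of nested least squares fits, which does not need to know the quality of the ordering. When $n$ is subpolynomial in the number of variables and some further growth conditions hold, no polynomial-time estimator does better, assuming that negatively spiked sparse principal component analysis is hard. A useless ordering costs nothing to first order. Suitable orderings close the gap between statistical and computational sample size thresholds to within any given factor, even when all coefficients have the same magnitude. For these orderings every convex penalty needs more data, by a factor that grows without bound with the signal-to-noise ratio.
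\end{abstract}

\section{Introduction}
Most methods for high-dimensional regression take a response $Y\in\R^n$ and a matrix of predictors $X\in\R^{n\times p}$, and return an element of
\begin{equation}\label{eq:pen}
\argmin_{b\in\R^p}\Big\{\frac{1}{2n}\|Y-Xb\|_2^2+\lambda h(b)\Big\}
\end{equation}
for a convex penalty $h$. The Lasso \citep{tib96} uses $h(b)=\|b\|_1$ and so treats all variables alike. In practice the variables often come with a rough ordering by importance, derived for instance from their variances, their lags or their rates of missingness. \citet{ss21} proposed fitting the Lasso or ridge regression on initial segments of such an ordering and choosing among the fits by validation. They showed that the choice incurs only a logarithmic price, and found substantial gains in experiments. Their theory bounds what may be lost. It leaves open how much can be gained, and what kind of procedure is needed to gain it.

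There is a precise benchmark for these questions. Suppose that $X$ has independent standard Gaussian entries, that there are $s\ll p$ non-zero coefficients of equal size, and that the signal-to-noise ratio is $r$. With no ordering, estimation becomes possible at $n=2s\log(p/s)/\log(1+r)$ \citep{gz22,rxz19}. Known polynomial-time methods need at least about $2s\log(p/s)$ observations, the threshold of the Lasso, and there is evidence from low-degree polynomials that this is unavoidable for very sparse signals \citep{fp22}. We ask what becomes of these thresholds, and of the gap between them, when an ordering is supplied.

One way to use an ordering is to build it into $h$, as in \citet{mmp10}, \citet{ts16} and \citet{ss21}. The sharpest results of this kind concern weighted $\ell_1$ penalties \citep{kxah11,mp15,bw16}, which continue to serve as the benchmark for prior information on the support \citep{dbf26}. \citet{sed13} study information-theoretic limits for support recovery when the prior inclusion probabilities are known. A second line of work comes from communication theory. Decoding strong signals first and subtracting them is highly effective when the \emph{magnitudes} of the coefficients can be designed \citep{frg12}, and it then reaches Shannon capacity \citep{jb14}. We borrow this principle of successive cancellation. Here nothing is designed, and it is the positions of the variables in an ordering of unknown quality that make some of them easier to find than others.

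In this work we charge the $j$th variable in the ordering a price of about $2\log(j/n)$. Section~\ref{sec:method} describes three estimators that use these prices: a sequence of nested least squares fits, an information criterion, and a weighted Lasso. Section~\ref{sec:theory} studies them for independent Gaussian predictors and Gaussian noise. After a finite-sample bound for the first estimator, we turn to a limit with $o(n)$ non-zero coefficients in finitely many groups. Outside boundary cases, each estimator is then exactly optimal in its class. The information criterion is optimal among all estimators, and the weighted Lasso is optimal among convex penalties that vanish only at the origin. The nested fits are optimal among polynomial-time estimators, under a hardness hypothesis and growth conditions that include $n=p^{o(1)}$.

The last two lower bounds need the most work. The bound for convex penalties requires no symmetry or separability, which matters because a penalty that uses an ordering is not symmetric. It complements the barrier found by \citet{cm22} for $p$ proportional to $n$. The computational bound is a reduction that yields sharp constants from a hypothesis containing none.

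Section~\ref{sec:examples} works through some examples. In one of them the ordering almost removes the computational gap, so that the nested fits have nearly optimal sample size with no hardness hypothesis at all. We end with a discussion, and the proofs of the theorems are in the Appendix.

\section{Methodology}\label{sec:method}
In this section we define the prices and the three estimators. Variables are labelled in their prior order, so that variable $1$ is thought to be the most important. We write $[p]=\{1,\ldots,p\}$ and $\log_+x=\max(\log x,0)$, and $X_j$ for the $j$th column of $X$. For $A\subseteq[p]$, let $\hat\beta(A)\in\R^p$ be a least squares fit on the variables in $A$, and let $\RSS(A)$ be its residual sum of squares.

\subsection{Charging for position in the ordering}
Given a tolerance $\delta\in(0,1/10]$ and an offset $D\ge1$, set
\begin{equation}\label{eq:price}
\lambda_j^2=(1+\delta)\{2\log_+(j/n)+D\},\qquad \Lambda(A)=\sum_{j\in A}\lambda_j^2 .
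\end{equation}
For large $D$, these are just high enough that the noise variables whose $z$-statistics exceed $\lambda_j$ use up a negligible fraction of the $n$ degrees of freedom.

\subsection{Successive regression}
Algorithm~\ref{alg} is stagewise orthogonal matching pursuit \citep{dtds12} with the thresholds \eqref{eq:price}. Relevant variables near the top of the ordering pass their low thresholds first. Fitting them reduces the residual variance, which makes variables further down detectable. The models are nested, but they need not be initial segments of the ordering. Every stage but the last increases the rank of the model, so there are at most $n+1$ stages and the running time is polynomial.

\begin{algorithm}
\caption{Successive regression along an ordering}\label{alg}
\begin{algorithmic}[1]
\STATE Set $A_0=\emptyset$ and $r_0=Y$
\FOR{$t=0,1,2,\ldots$}
\STATE Set $A_{t+1}=A_t\cup\{j:|X_j^Tr_t|>\lambda_j\|r_t\|_2\}$ and $r_{t+1}=Y-X\hat\beta(A_{t+1})$
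\STATE If $\|r_{t+1}\|_2^2\ge(1-\delta)\|r_t\|_2^2$, stop and return $\hat\beta_{\mathrm{seq}}=\hat\beta(A_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Subset selection and the weighted Lasso}
\citet{ss21} point out that AIC and BIC take no account of how far down the ordering the selected variables were found. The following criterion does, in the manner of \citet{bm01}. We set $\hat\beta_{\mathrm{all}}=\hat\beta(\hat A)$, where
\begin{equation}\label{eq:ic}
\hat A\in\argmin_{A:\,|A|\le\delta n/8}\{n\log\RSS(A)+\Lambda(A)\}.
\end{equation}
This involves an exhaustive search. Our convex estimator is a weighted square-root Lasso \citep{bcw11},
\begin{equation}\label{eq:sqrt}
\hat\beta_{\mathrm{cvx}}\in\argmin_{b\in\R^p}\Big\{\|Y-Xb\|_2+\sum_{j=1}^p\lambda_j|b_j|\Big\}.
\end{equation}
None of the three estimators uses the noise level or any measure of the quality of the ordering.

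\section{Theory}\label{sec:theory}
Throughout we work in the linear model
\begin{equation}\label{eq:model}
Y=X\beta+\sigma\varepsilon,
\end{equation}
where $\sigma>0$ and all entries of $X$ and $\varepsilon$ are independent $N(0,1)$. Let $S$ be the support of $\beta$ and $s=|S|$. The prediction error of $b\in\R^p$ on a new observation is $\cR(b)=\sigma^2+\|b-\beta\|_2^2$. Our first result holds for every ordering and places no restriction on $p$.

\begin{thm}\label{thm:finite}
Suppose that \eqref{eq:model} holds with $s+1\le\delta^3n/144$. Let $\bar\tau$ be the largest $\tau$ for which
\begin{equation}\label{eq:finite}
\tau\le\sigma^2+\sum_{j=1}^p\beta_j^2\,\ind\{(1-6\delta)n\beta_j^2\le\lambda_j^2\tau\}.
\end{equation}
Then $\cR(\hat\beta_{\mathrm{seq}})\le\bar\tau/(1-3\delta)$ with probability at least
\[
1-2e^{-\delta^3n/144}-C\delta^{-6}e^{-D/2}\log(2+\|\beta\|_2^2/\sigma^2),
\]
where $C$ is a universal constant.
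\end{thm}
The theorem requires only that $s$ be a small fraction of $n$. Both $s\log p$ and the total price $\Lambda(S)$ may be much larger than $n$.

To state exact results we describe the quality of the ordering as follows. The relevant variables form $G$ groups. Group $g$ has $s_g$ members, with coefficients of magnitude $b_g$, which lie somewhere among the first $p_g\le p$ variables. Formally, $\cB$ is the set of $\beta$ whose support is a disjoint union of sets $S_g\subseteq[p_g]$ with $|S_g|=s_g$ and $|\beta_j|=b_g$ for $j\in S_g$. We fix $G$ and $\sigma$, and assume that as $n\to\infty$,
\begin{equation}\label{eq:regime}
s_g\to\infty,\qquad \frac{s_g}{n}\to0,\qquad s_gb_g^2\to v_g,\qquad \frac{2s_g\log(p_g/s_g)}{n}\to\kappa_g,\qquad\frac{\log p}{n}\to0,
\end{equation}
with $v_g,\kappa_g\in(0,\infty)$. Thus $v_g$ is the variance explained by group $g$, and $\kappa_g$ is the cost per observation of locating it. An estimator $\hat\beta$ \emph{attains} $\tau$ if
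\[
\sup_{\beta\in\cB}\pr\{\cR(\hat\beta)>\tau+a\}\to0\quad\text{for every }a>0.
\]
From now on we take $D=14\log(1/\delta)$, and let $\delta\to0$ slowly enough that $s=o(\delta^3n)$. For example, $\delta=(\log n)^{-1/4}$ will do whenever $s=O(n/\log n)$.

Three numbers describe the answer. For $T\subseteq[G]$ let
\[
\Psi(T)=\log\Big(\sigma^2+\sum_{g\notin T}v_g\Big)+\sum_{g\in T}\kappa_g,
\]
and let $T^*$ minimise $\Psi$. Define
\begin{align*}
\tall&=\sigma^2+\sum_{g\notin T^*}v_g,\\
\tseq&=\text{the largest solution of }\ \tau=\sigma^2+\sum_gv_g\ind\{v_g\le\kappa_g\tau\},\\
\tcvx&=\text{the positive solution of }\ \tau=\Gamma(\tau):=\sigma^2+\sum_g\min(v_g,\kappa_g\tau).
\end{align*}
The last solution is unique because $\Gamma(\tau)/\tau$ is strictly decreasing. Since $v_g\le\kappa_g\tall$ for $g\notin T^*$, we have $\tall\le\tseq\le\tcvx$.

\begin{thm}\label{thm:all}
Suppose that \eqref{eq:model} and \eqref{eq:regime} hold and that $\Psi$ has a unique minimiser. Then $\hat\beta_{\mathrm{all}}$ attains $\tall$, and no estimator attains any $\tau<\tall$.
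\end{thm}
For $G=1$ this is a minimax form of the all-or-nothing phenomenon of \citet{rxz19}. For larger $G$ the error can fall in several steps. The inequalities which say that $T^*=[G]$ are those describing the capacity region of the Gaussian multiple access channel \citep[Ch.~15]{ct06}. The theorem also gives the error when they fail.

By a \emph{convex penalty} we mean a non-random, lower semicontinuous, convex function $h:\R^p\to[0,\infty]$ that vanishes at the origin and nowhere else. It may depend on the ordering, on $\sigma$ and on all the parameters of $\cB$. Its \emph{path} is the set of all minimisers, over all $\lambda>0$, of \eqref{eq:pen} or of $\|Y-Xb\|_2+\lambda h(b)$.

\begin{thm}\label{thm:cvx}
Suppose that \eqref{eq:model} and \eqref{eq:regime} hold.
\begin{enumerate}
\item[(a)] The estimator $\hat\beta_{\mathrm{cvx}}$ attains $\tcvx$.
\item[(b)] There is a distribution for $\beta$ on $\cB$ with the following property. For each $a>0$ there is $c>0$ such that, for all large $n$ and every convex penalty $h$,
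\[
\pr\{\cR(b)\le\tcvx-a\text{ for some }b\text{ on the path of }h\}\le e^{-cn}.
\]
Hence no rule that selects a point from the paths of $e^{o(n)}$ convex penalties attains any $\tau<\tcvx$.
\end{enumerate}
\end{thm}
Part (b) covers weighted Lassos with positive weights. Since $h$ may be infinite, it also covers Lasso and ridge fits on all $p$ initial segments, even if an oracle chooses the segment and the tuning parameter. It does not cover refitting, or weights that are updated from the data.

Our last theorem rests on an unproved assumption about sparse principal component analysis. Algorithms are taken to operate on real numbers, may draw Gaussian variables, and are given the parameters of the problem.

\begin{hyp}\label{hyp}
Let $m\to\infty$, $(\log m)^6\le k\le m^{o(1)}$ and $N\le k^{3/2}$, and let $\theta$ tend to a limit in $(0,1)$. We observe $N$ independent vectors in $\R^m$. Under the null they are $N(0,I)$. Under the alternative they are $N(0,I-\theta\ind_K\ind_K^T/k)$, for a single uniformly random $K\subseteq[m]$ of size $k$. No test running in time polynomial in $m$ has size tending to zero and power bounded away from zero.
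\end{hyp}
Known polynomial-time tests need $N$ of order $k^2$, up to logarithmic factors. Hardness of negatively spiked models has been studied and used by \citet{bkw20}, \citet{bb20} and \citet{kkmr24}. The last of these apply it to sparse regression with correlated predictors. In Appendix~\ref{app:hard} we check that the usual low-degree evidence applies to the version above.

\begin{thm}\label{thm:seq}
Suppose that \eqref{eq:model} and \eqref{eq:regime} hold.
\begin{enumerate}
\item[(a)] The estimator $\hat\beta_{\mathrm{seq}}$ attains $\tseq$.
\item[(b)] Suppose also that $(\log p)^8\le n\le p^{o(1)}$, and that $\log p=O(\log p_g)$ and $v_g\ne\kappa_g\tseq$ for all $g$. Under Hypothesis~\ref{hyp}, no polynomial-time estimator attains any $\tau<\tseq$.
\end{enumerate}
\end{thm}

When $p_g=p$ for all $g$, the class $\cB$ is invariant under permutations and the ordering may be adversarial. The lower bounds apply in particular to methods that ignore the ordering, and our estimators match them. In this sense nothing is lost, to first order, by using a bad ordering.

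\section{Examples}\label{sec:examples}
In this section we evaluate the three limits. In the first two examples $s\to\infty$, $p/s\to\infty$, and all non-zero coefficients have the same magnitude, so that only the ordering distinguishes the groups.

\subsection{Relevant variables at every scale}
Take $s_g\sim s/G$, $v_g=1/G$ and $p_g=\lfloor s(p/s)^{g/G}\rfloor$, so that the relevant variables are spread evenly on a logarithmic scale. Let $n\sim2ts\log(p/s)$ for a constant $t$. Then $\kappa_g=g/(G^2t)$, and $\tseq=\sigma^2$ exactly when
\[
t>\max_g\frac gG\Big(\sigma^2+\frac{G-g+1}{G}\Big).
\]
As $\sigma\to0$, we have $\tcvx\to0$ exactly when $\sum_g\kappa_g<1$, that is, when $t>(G+1)/(2G)$.

The law of the error of the ordinary Lasso is unchanged by permuting $\beta$ or changing its signs. Theorem~\ref{thm:cvx} with $p_g=p$ therefore shows that it needs $t>1$. The same holds for the nested Lasso if group $G$ lies beyond its second largest model. For large $G$ and low noise, the sample sizes needed by the nested Lasso, the best convex penalty and successive regression are thus close to the ratio $4:2:1$.

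\subsection{Closing the computational gap}
Let $\sigma=1$, fix a signal-to-noise ratio $r\ge2$, and define $\gamma$ by $(1+\gamma)^G=1+r$. We can make $\gamma$ as small as we like by increasing $G$. Take
\begin{equation}\label{eq:example}
v_g=\gamma(1+\gamma)^{G-g},\qquad s_g\sim sv_g/r,\qquad p_g=\lfloor s(p/s)^{\gamma/v_g}\rfloor .
\end{equation}
Note that $p_G=p$, so a positive fraction of the relevant variables may be anywhere.

\begin{cor}
In model \eqref{eq:model} with \eqref{eq:example}, let $n\sim tn_0$, where $n_0=2s\log(p/s)/r$.
\begin{enumerate}
\item[(i)] If $t<1$, no estimator attains less than $1+r$, the error of the zero vector.
\item[(ii)] If $t>1+\gamma$, then $\|\hat\beta_{\mathrm{seq}}-\beta\|_2\to0$ in probability, uniformly over $\cB$.
\item[(iii)] A convex penalty can attain the error $2$ only if $t\ge2\log(1+r)$.
\end{enumerate}
\end{cor}
\begin{proof}
Here $\kappa_g=\gamma/t$ for all $g$. Among sets of size $k$, the minimiser of $\Psi$ is $[k]$, with value $(G-k)\log(1+\gamma)+k\gamma/t$. For $t<1$ this is strictly increasing in $k$, which gives (i). A solution $\tau>1$ of the equation for $\tseq$ must equal $(1+\gamma)^{G-k+1}$ for some $k$ with $v_k\le\gamma\tau/t$. This forces $t\le1+\gamma$, which gives (ii). Finally, $\tcvx\le2$ requires $1\ge\Gamma(2)-1\ge G\gamma\min(1,2/t)$, while $G\gamma\ge\log(1+r)>1$.
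\end{proof}

Table~\ref{tab} compares these sample sizes with those for the same coefficients and no ordering. Without the ordering, the first two rows differ by a factor exceeding $\log(1+r)$. With it, they differ by a factor of at most $1+\gamma$. The corollary does not use Hypothesis~\ref{hyp}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
 & No ordering & Ordering \eqref{eq:example}\\
\hline
Best estimator, consistency & $r/\log(1+r)$ & between $1$ and $1+\gamma$\\
Successive regression, $\tseq=1$ & $1+r$ & $1+\gamma$\\
Best convex penalty, error $2$ & $2r$ & $2G\gamma\ge2\log(1+r)$\\
\hline
\end{tabular}
\caption{Sample size thresholds as multiples of $n_0$.\label{tab}}
\end{table}

\subsection{Least favourable magnitudes}
Now fix the $\kappa_g$, put $\kappa=\sum_g\kappa_g$ and suppose that $\kappa<1$. The definitions give
\[
\tall\le\sigma^2e^{\kappa},\qquad\tseq\le\tcvx\le\frac{\sigma^2}{1-\kappa}.
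\]
All of these bounds are approached by taking $v_g=\sigma^2u\kappa_g/\kappa$. Indeed $\tall=\sigma^2(1+u)$ when $\log(1+u)<\kappa$, and $\tseq=\sigma^2(1+u)$ when $u<\kappa(1+u)$. For the least favourable magnitudes, then, the weighted Lasso is as good as successive regression. The effect of the ordering is to replace the familiar $2s\log(p/s)$ by $2\sum_gs_g\log(p_g/s_g)$.

\section{Discussion}
For independent Gaussian predictors, the value of an ordering depends on what is done with it. A convex penalty pays for locating every group that it finds, and these payments add up. Successive regression needs only that each group be detectable once the easier ones have been removed, so its sample size is governed by a maximum in place of a sum.

The limits are first-order statements, and our bounds approach them slowly, so the choice of $\delta$ and $D$ in small samples would need separate study. Correlated predictors are not covered. It would also be of interest to extend Theorem~\ref{thm:seq}(b) to $n$ polynomial in $p$. The obstacle is that a vanishing fraction of the relevant variables can then be found by chance, and our reduction does not simulate these.

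\begin{thebibliography}{99}
\small
\bibitem[Bah and Ward(2016)]{bw16} B.~Bah and R.~Ward. The sample complexity of weighted sparse approximation. \emph{IEEE Trans. Signal Process.}, 64, 2016.
\bibitem[Bandeira et~al.(2020)]{bkw20} A.~S. Bandeira, D.~Kunisky and A.~S. Wein. Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}, 2020.
\bibitem[Bandeira et~al.(2022)]{fp22} A.~S. Bandeira, A.~El~Alaoui, S.~B. Hopkins, T.~Schramm, A.~S. Wein and I.~Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}, 2022.
\bibitem[Belloni et~al.(2011)]{bcw11} A.~Belloni, V.~Chernozhukov and L.~Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98, 2011.
\bibitem[Birg\'e and Massart(2001)]{bm01} L.~Birg\'e and P.~Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3, 2001.
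\bibitem[Brennan and Bresler(2020)]{bb20} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem[Brennan et~al.(2018)]{bbh18} M.~Brennan, G.~Bresler and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem[Celentano and Montanari(2022)]{cm22} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Cover and Thomas(2006)]{ct06} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem[Davidson and Szarek(2001)]{ds01} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Decl\`eves et~al.(2026)]{dbf26} A.~Decl\`eves, E.~Boursier and N.~Flammarion. Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756, 2026.
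\bibitem[Donoho et~al.(2012)]{dtds12} D.~L. Donoho, Y.~Tsaig, I.~Drori and J.-L. Starck. Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. \emph{IEEE Trans. Inform. Theory}, 58, 2012.
\bibitem[Fletcher et~al.(2012)]{frg12} A.~K. Fletcher, S.~Rangan and V.~K. Goyal. Ranked sparse signal support detection. \emph{IEEE Trans. Signal Process.}, 60, 2012.
\bibitem[Gamarnik and Zadik(2022)]{gz22} D.~Gamarnik and I.~Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Joseph and Barron(2014)]{jb14} A.~Joseph and A.~R. Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
\bibitem[Kelner et~al.(2024)]{kkmr24} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{COLT}, 2024.
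\bibitem[Khajehnejad et~al.(2011)]{kxah11} M.~A. Khajehnejad, W.~Xu, A.~S. Avestimehr and B.~Hassibi. Analyzing weighted $\ell_1$ minimization for sparse recovery with nonuniform sparse models. \emph{IEEE Trans. Signal Process.}, 59, 2011.
\bibitem[Micchelli et~al.(2010)]{mmp10} C.~Micchelli, J.~Morales and M.~Pontil. A family of penalty functions for structured sparsity. \emph{NeurIPS}, 2010.
\bibitem[Misra and Parrilo(2015)]{mp15} S.~Misra and P.~A. Parrilo. Weighted $\ell_1$-minimization for generalized non-uniform sparse model. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
\bibitem[Reeves et~al.(2019)]{rxz19} G.~Reeves, J.~Xu and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. \emph{COLT}, 2019.
\bibitem[Scarlett et~al.(2013)]{sed13} J.~Scarlett, J.~S. Evans and S.~Dey. Compressed sensing with prior information: information-theoretic limits and practical decoders. \emph{IEEE Trans. Signal Process.}, 61, 2013.
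\bibitem[Song et~al.(2016)]{scp16} E.~C. Song, P.~Cuff and H.~V. Poor. The likelihood encoder for lossy compression. \emph{IEEE Trans. Inform. Theory}, 62, 2016.
\bibitem[Stokell and Shah(2021)]{ss21} B.~G. Stokell and R.~D. Shah. High-dimensional regression with potential prior information on variable importance. arXiv:2109.11281, 2021.
\bibitem[Thrampoulidis et~al.(2015)]{toh15} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem[Tibshirani(1996)]{tib96} R.~Tibshirani. Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B}, 58, 1996.
\bibitem[Tibshirani and Suo(2016)]{ts16} R.~Tibshirani and X.~Suo. An ordered lasso and sparse time-lagged regression. \emph{Technometrics}, 58, 2016.
\bibitem[von Bahr and Esseen(1965)]{vbe65} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36, 1965.
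\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:finite}}
We write $\|\cdot\|$ for the Euclidean norm. Since $(1-\delta/2)(1+\delta)\ge1+\delta/3$, comparison with an integral gives
\begin{equation}\label{eq:Z}
\sum_{j}e^{-(1-\delta/2)\lambda_j^2/2}\le e^{-D/2}(n+3n/\delta)\le Z:=4ne^{-D/2}/\delta.
\end{equation}

\begin{lem}\label{lem:iso}
Let $\eta\in(0,1]$ and $m=\eta^2n/144$, and suppose that $\max(s+1,Z)\le m$. With probability at least $1-2e^{-m}$, the following holds for every $A$ with $\Lambda(A\setminus S)\le m$. Writing $r=Y-X\hat\beta(A)$ and $\tau=\cR(\hat\beta(A))$,
\begin{gather}
\big|\|r\|^2/n-\tau\big|\le\eta\tau,\qquad(1-\eta^2)\tau\le\sigma^2+\|\beta_{A^c}\|^2\le\tau,\label{eq:iso1}\\
\sum_{j\in S\setminus A}(X_j^Tr/n-\beta_j)^2\le\eta^2\tau.\label{eq:iso2}
\end{gather}
\end{lem}
\begin{proof}
The number of sets $F$ with $\Lambda(F)\le m$ is at most $e^{m/2}\prod_j(1+e^{-\lambda_j^2/2})\le e^{3m/2}$. Each has $|F|\le m$, so $W=(X_{S\cup F},\varepsilon)$ has at most $2m$ columns. The singular values of a standard Gaussian $n\times d$ matrix lie within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \citep{ds01}. Take $x=\sqrt{5m}$. With the stated probability, all these matrices $W/\sqrt n$ then have singular values within $\eta/3$ of one, and so $\|W^TW/n-I\|_{\mathrm{op}}\le\eta$.

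Take $F=A\setminus S$. Then $r=Wu$, where $u$ consists of the entries of $\beta-\hat\beta(A)$ on $S\cup F$, followed by $\sigma$. We have $\|u\|^2=\tau$, which gives the first claim. Also $\|W^Tr/n-u\|^2\le\eta^2\tau$. The coordinates in $S\setminus A$ give \eqref{eq:iso2}. The coordinates in $A$ give $\|u_A\|^2\le\eta^2\tau$, because $X_A^Tr=0$, and this is the remaining claim.
\end{proof}

To prove the theorem, take $\eta=\delta^{3/2}\le\delta/3$. We may assume $Z\le m$, since otherwise the probability bound is vacuous for large $C$. Run the recursion for $A_t$ without the stopping rule, and put $R=\lceil\delta^{-1}\log(2+2\|\beta\|^2/\sigma^2)\rceil$.

For $j\notin S$, let $r_t^{-j}$ be the residuals obtained when column $j$ is withheld from the algorithm. They are independent of $X_j$, and $r_t=r_t^{-j}$ as long as $j\notin A_t$. Hence
\[
\pr(j\in A_R)\le\sum_{t<R}\pr\big(|X_j^Tr_t^{-j}|>\lambda_j\|r_t^{-j}\|\big)\le Re^{-\lambda_j^2/2}.
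\]
Using $xe^{-\delta x/4}\le2/\delta$ and \eqref{eq:Z}, we get $\E\Lambda(A_R\setminus S)\le2RZ/\delta$. By Markov's inequality, with the probability stated in the theorem the conclusions of Lemma~\ref{lem:iso} hold for all of $A_0,\ldots,A_R$. We work on this event and write $\tau_t=\cR(\hat\beta(A_t))$.

The algorithm stops at some $t<R$. Otherwise
\[
(1-\eta)\sigma^2\le\|r_R\|^2/n\le e^{-\delta R}\|Y\|^2/n\le(1+\eta)\sigma^2/2,
\]
which is false. At this $t$ we have $(1+\eta)\tau_{t+1}\ge(1-\delta)(1-\eta)\tau_t$, so by \eqref{eq:iso1},
\[
\sigma^2+\|\beta_{A_{t+1}^c}\|^2\ge(1-\eta)^2(1-\delta)\tau_t\ge(1-2\delta)\tau_t.
\]
Consider the indices $j\in S\setminus A_{t+1}$. By \eqref{eq:iso2}, those with $|X_j^Tr_t/n-\beta_j|\ge\delta|\beta_j|$ contribute at most $\eta^2\tau_t/\delta^2=\delta\tau_t$ to the left-hand side. The others satisfy
\[
(1-\delta)^2\beta_j^2\le(X_j^Tr_t/n)^2\le\lambda_j^2(1+\eta)\tau_t/n.
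\]
Since $(1-\delta)^2(1-3\delta)/(1+\eta)\ge1-6\delta$, the number $\tau=(1-3\delta)\tau_t$ satisfies \eqref{eq:finite}. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
From here on $n$ is large, and $c,C>0$ denote constants that do not depend on $n$, on $\beta\in\cB$ or on the penalty. Our choice of $\delta$ and $D$ gives $Z=4\delta^6n$ and
\begin{equation}\label{eq:lam}
\lambda_j^2\le(\kappa_g+o(1))\,n/s_g\qquad\text{for }j\le p_g.
\end{equation}

\paragraph{Upper bound.}
Let $T\subseteq S$ and $F\subseteq S^c$ satisfy $|T\cup F|\le\delta n/8$. Adding the columns of $F$ one at a time shows that $\RSS(T\cup F)/\RSS(T)$ is a product of $|F|$ independent variables $B\sim\mathrm{Beta}(x,1/2)$, each with $(1-\delta/8)n/2\le x\le n/2$. Put $q=(1-\delta/4)n/2$. The ratio of the values of the gamma function at $y+1/2$ and at $y$ lies between $\sqrt{y-1/2}$ and $\sqrt y$. Therefore $\E B^{-q}\le\{x/(x-q-1/2)\}^{1/2}\le4/\sqrt\delta$. By \eqref{eq:Z},
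\[
\E\sum_{T,F}\Big(\frac{\RSS(T)}{\RSS(T\cup F)}\Big)^qe^{-(1-\delta/2)\Lambda(F)/2}\le2^se^{4Z/\sqrt\delta}.
\]
With probability at least $1-2^{-s}$, every term of the sum is at most $4^se^{4Z/\sqrt\delta}$. Comparing $\hat A$ with $\hat A\cap S$ in \eqref{eq:ic} shows that the term with $T\cup F=\hat A$ is at least $e^{\delta\Lambda(F)/8}$. Hence
\[
\Lambda(\hat A\setminus S)=O(s/\delta+\delta^{9/2}n)=o(\delta^2n).
\]

Let $A'=\hat A\cup\bigcup_{g\in T^*}S_g$. This set is feasible in \eqref{eq:ic}, and Lemma~\ref{lem:iso} with $\eta=\delta$ applies to both $\hat A$ and $A'$. Also $\sigma^2+\|\beta_{A'^c}\|^2\le\tall+o(1)$. Put $x_g=|S_g\setminus\hat A|/s_g$. Comparing $\hat A$ with $A'$ and using \eqref{eq:iso1} and \eqref{eq:lam} gives
\[
f(x):=\log\Big(1+\sum_{g\in T^*}\frac{x_gv_g}{\tall}\Big)-\sum_{g\in T^*}x_g\kappa_g\le o(1).
\]
The function $f$ is concave on the unit cube and vanishes at the origin. At any other vertex $\ind_U$ it equals $\Psi(T^*\setminus U)-\Psi(T^*)>0$. So $f(x)\ge c\max_gx_g$, and $x_g=o(1)$ for $g\in T^*$. Now \eqref{eq:iso1} gives $\cR(\hat\beta_{\mathrm{all}})\le\tall+o(1)$.

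\paragraph{A prior on $\cB$.}
Treating the groups in increasing order of $p_g$, choose disjoint \emph{regions} of size $\lfloor p_g/G\rfloor$ inside $[p_g]$. In region $g$ choose $s_g$ disjoint \emph{windows} of size $M_g=\lfloor p_g/(Gs_g)\rfloor$. Independently in each window, put the coefficient $b_g$ at one uniformly random position. This is the form of a sparse superposition code \citep{jb14}. Note that $2s_g\log M_g/n\to\kappa_g$.

\paragraph{Lower bound.}
Suppose that an estimator attains $\tau'$. Projecting it onto the ball of radius $\|\beta\|$, which is the same for all $\beta\in\cB$, gives an estimator with $\E\cR(\hat\beta)\le\tau'+o(1)$. It is therefore enough to bound $\E\cR(\hat\beta)$ under the prior. As in \citet{rxz19}, we do so through the entropy of a slightly larger sample.

Reveal the groups in $T^*$ and subtract their contribution from $Y$, $\beta$ and $\hat\beta$. Index the remaining windows by $i$, with sizes $M_i$ and coefficients $b_i$. For a set $I$ of these windows, let $\beta_I$ be the part of $\beta$ lying in them, and let $\tau_I=\sigma^2+\sum_{i\notin I}b_i^2$. Then $\tau_\emptyset\to\tall$. Since $T^*$ is the unique minimiser, for small $a>0$ the function
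\[
x\mapsto-(1+a)\log\Big(1-\sum_{g\notin T^*}\frac{x_gv_g}{\tall}\Big)-\sum_{g\notin T^*}x_g\kappa_g
\]
is non-positive at the vertices of the unit cube. By convexity it is non-positive throughout. With $N=\lceil(1+a)n\rceil$ we obtain
\begin{equation}\label{eq:cover}
\max_I\Big\{\frac N2\log\frac{\tau_\emptyset}{\tau_I}-\sum_{i\in I}\log M_i\Big\}\le o(n).
\end{equation}

Now let $(X,Y)$ have $N$ rows, and let $\varphi_\tau$ be the $N(0,\tau I_N)$ density. The density of $Y$ given $X$ is $f(y\mid X)=\E_{\beta'}\varphi_{\sigma^2}(y-X\beta')$, with $\beta'$ drawn from the prior. Split this average according to the set $I$ of windows in which $\beta'$ agrees with $\beta$. In the other windows $\beta'$ uses columns that are independent of $Y$. Hence
\[
\E\{f(Y\mid X)\mid\beta,X_S,\varepsilon\}\le\sum_I\Big(\prod_{i\in I}M_i^{-1}\Big)\varphi_{\tau_I}(Y-X\beta_I).
\]
We have $\|Y-X\beta_I\|^2\ge\tau_I\omega^2$, where $\omega$ is the least singular value of $(X_S,\varepsilon)$, and $\E\omega^2\ge N-o(n)$. There are at most $2^s$ sets $I$. By Jensen's inequality and \eqref{eq:cover}, the conditional differential entropy satisfies
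\[
H(Y\mid X)=-\E\log f(Y\mid X)\ge\frac N2\log(2\pi e\tau_\emptyset)-o(n).
\]
On the other hand, let $\hat\beta$ be computed from the first $n$ rows, and use it to predict each of the last $N-n$ responses. The chain rule and the Gaussian bound on entropy give
\[
H(Y\mid X)\le\frac n2\log(2\pi e\tau_\emptyset)+\frac{N-n}{2}\log\{2\pi e\,\E\cR(\hat\beta)\}.
\]
Together these imply $\E\cR(\hat\beta)\ge\tall-o(1)$. \qed

\section{Proof of Theorem~\ref{thm:cvx}}
We use the following case of the Gaussian min--max theorem \citep{toh15}. Let $W$ be a standard Gaussian $n\times d$ matrix, and let $f$ be continuous on a compact set $U\subseteq\R^d$. Let $\bar\xi\sim N(0,I_d)$ be independent of $\chi$, the norm of a standard Gaussian vector in $\R^n$. Put
\[
P=\min_{u\in U}\{\|Wu\|+f(u)\},\qquad P'=\min_{u\in U}\{(\chi\|u\|+\bar\xi^Tu)_++f(u)\}.
\]
Then $\pr(P<x)\le2\pr(P'\le x)$ for all $x$. If $U$ and $f$ are convex, then also $\pr(P>x)\le2\pr(P'\ge x)$. We always take $W=(X,\varepsilon)$ and $u=(\beta-b,\sigma)$, and write $\xi$ for the first $p$ entries of $\bar\xi$.

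\subsection*{Part (a)}
Let $Q(b)$ be the objective in \eqref{eq:sqrt} divided by $\sqrt n$, and let
\[
J(b)=\sqrt{\cR(b)}+\sum_{j\in S}\lambda_j|b_j|/\sqrt n.
\]
The minimiser $b^*$ of $J$ is supported on $S$. With $\tau=\cR(b^*)$, it satisfies $(b_j^*-\beta_j)^2=\min(\beta_j^2,\lambda_j^2\tau/n)$. By \eqref{eq:lam}, $\tau\le\Gamma(\tau)+o(1)$, and so $\tau\le\tcvx+o(1)$. Clearly $Q(b^*)=J(b^*)+o_P(1)$. Next,
\[
\xi^T(\beta-b)+\sum_{j\notin S}\lambda_j|b_j|\ge-\|b-\beta\|\Big\{\|\xi_S\|^2+\sum_{j\notin S}(|\xi_j|-\lambda_j)_+^2\Big\}^{1/2}.
\]
The expression in braces has mean at most $s+Z=o(n)$. The first min--max inequality therefore gives $Q\ge J-o_P(1)$, uniformly on the ball $\|b-\beta\|\le\|\beta\|+1$. On this ball $J$ is strongly convex, with modulus bounded away from zero. So for fixed $a\in(0,1)$, with probability tending to one, $Q>Q(b^*)$ on the sphere $\|b-b^*\|=a$. As $Q$ is convex, all its minimisers then lie within $a$ of $b^*$. \qed

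\subsection*{Part (b)}
Draw $\beta$ from the prior of Appendix~\ref{app:all}, and write $\beta^g=b_g\ind_{S_g}$. We first show that a group below its detection threshold cannot be found in the Gaussian sequence model.

\begin{lem}\label{lem:sub}
Fix $g$, $\rho\in(0,1)$ and $B,\zeta>0$. Let $y=\mu\ind_{S_g}+\xi+w$, where $\mu^2\le2\rho\log M_g$ and $S_g,\xi,w$ are independent. For every measurable $f:\R^p\to\R^p$ with $\|f\|\le B$, we have $\pr\{f(y)^T\beta^g>\zeta\}\le e^{-cn}$, where $c$ does not depend on $f$, $\mu$ or the law of $w$.
\end{lem}
\begin{proof}
Let $L=\{j:|f_j(y)|>\zeta/(2s_gb_g)\}$, so that $|L|\le Cs_g$. The coordinates outside $L$ contribute at most $\zeta/2$ to $f(y)^T\beta^g$. By Cauchy--Schwarz, the event in question forces $|L\cap S_g|\ge k:=\lceil\zeta^2/(4B^2b_g^2)\rceil$, and $k\ge cs_g$.

Fix $k$ windows of group $g$, and let $E$ be the event that their $k$ true positions all lie in $L$. Let $\pr_0$ be the law under which the signal in these windows is deleted from $y$. Under $\pr_0$ the set $L$ is independent of those positions, so $\pr_0(E)\le2^{Cs_g}M_g^{-k}$. Restoring the signal is a Gaussian shift of squared length $k\mu^2$. H\"older's inequality with $\alpha=1-\sqrt\rho$ gives
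\[
\pr(E)\le\pr_0(E)^\alpha\exp\Big\{\frac{\alpha k\mu^2}{2(1-\alpha)}\Big\}\le2^{Cs_g}M_g^{-\alpha^2k}.
\]
Sum over the at most $2^{s_g}$ choices of windows, and use $k\log M_g\ge cn$ and $s_g=o(n)$.
\end{proof}

For $l>0$, let $\Pi_l$ be the projection onto the closed convex set $K_l=\{b:h(b)\le l\}$. Put $y_\tau=\beta+\sqrt{\tau/n}\,\xi$.

\paragraph{Step 1: projections are biased.}
We claim that for each $a'>0$, with probability at least $1-e^{-cn}$ over $(\beta,\xi)$,
\begin{equation}\label{eq:bias}
\cR(\Pi_ly_\tau)\ge\Gamma(\tau)-a'\qquad\text{for all }l>0\text{ and }\tau\in[\sigma^2,\tcvx].
\end{equation}
We may restrict to the event $\|\xi\|\le\sqrt p+\sqrt n$. Projections are $1$-Lipschitz, so it suffices to consider $p$ equally spaced values of $\tau$. As $\log p=o(n)$, a union bound lets us fix one of them. Take $\rho,\zeta\in(0,1)$, and for each $g$ define
\[
\theta_g=\rho\min\{1,(\kappa_g\tau/v_g)^{1/2}\},\qquad y^g=y_\tau-(1-\theta_g)\beta^g.
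\]
Lemma~\ref{lem:sub} applies to $\sqrt{n/\tau}\,y^g$, because $n\theta_g^2b_g^2/\tau\le(2\rho^2+o(1))\log M_g$.

Let $d(l)$ be the distance from $y^g$ to $K_l$. It is convex in $l$, hence continuous, and $d(l)^2\le\|y^g\|^2=O(p)$. For $l<l'$, the inclusion $K_l\subseteq K_{l'}$ gives
\[
\|\Pi_ly^g-\Pi_{l'}y^g\|^2\le d(l)^2-d(l')^2.
\]
Divide $[0,\infty)$ into intervals of length $\zeta^2$. For each interval take the first rational $l$, in a fixed enumeration, for which $d(l)^2$ lies in it, if there is one. The corresponding projections are $O(p)$ measurable functions of $y^g$, and every $\Pi_ly^g$ is within $\zeta$ of one of them. Put $B=3(\sum_gv_g)^{1/2}+2$. Apply Lemma~\ref{lem:sub} to each function, replacing it by zero where it is undefined or has norm above $B$. With probability at least $1-e^{-cn}$, we get $(\Pi_ly^g)^T\beta^g\le C\zeta$ for all $g$ and $l$ such that $\|\Pi_ly^g\|\le B-1$.

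Let $x=\Pi_ly_\tau$. We may assume $\cR(x)\le\Gamma(\tau)$. Since $\|x-\Pi_ly^g\|\le(1-\theta_g)\|\beta^g\|$, we have $\|\Pi_ly^g\|\le B-1$, and so
\[
(\beta-x)^T\beta^g\ge\theta_g\|\beta^g\|^2-C\zeta.
\]
The vectors $\beta^g$ are orthogonal. Hence $\|x-\beta\|^2\ge\rho^2\sum_g\min(v_g,\kappa_g\tau)-C\zeta-o(1)$, with $C$ free of $\rho$ and $\zeta$. Taking $\rho$ near one and $\zeta$ small proves \eqref{eq:bias}.

\paragraph{Step 2: accurate points can be improved.}
Let $t=\tcvx-a$, which we may assume is at least $\sigma^2$. Choose $a'>0$ such that $\Gamma(\tau)\ge\tau+2a'$ on $[\sigma^2,t]$. Define
\begin{gather*}
F(b)=\sqrt{\cR(b)}-\xi^T(b-\beta)/\sqrt n,\\
L_l=\{b\in K_l:\cR(b)\le t\},\qquad L'_l=\{b\in K_l:\cR(b)\le t+a'\}.
\end{gather*}
Suppose that \eqref{eq:bias} holds, and take $b_0\in L_l$. Put $\tau=\cR(b_0)$ and $x=\Pi_ly_\tau$. Then $\cR(x)\ge\tau+a'$. Since $\sqrt\cR$ is $1$-Lipschitz, $\|x-b_0\|\ge\Delta:=\sqrt{t+a'}-\sqrt t$. Let $b_1$ be the point at distance $\Delta$ from $b_0$ on the segment towards $x$. Then $b_1\in L'_l$, and the projection property of $x$ gives $(b_0-b_1)^T(b_1-y_\tau)\ge0$. By concavity of the square root,
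\[
F(b_1)-F(b_0)\le\frac{\|b_1-y_\tau\|^2-\|b_0-y_\tau\|^2}{2\sqrt\tau}\le-\frac{\Delta^2}{2\sqrt t}=:-8\nu.
\]

Outside a set of $\beta$ of prior probability $2e^{-cn}$, event \eqref{eq:bias} has conditional probability at least $1/2$. Fix such a $\beta$, and let $\psi(L)=\E_\xi\min_{b\in L}F(b)$. For sets $L$ within a bounded distance of $\beta$, the minimum is $O(n^{-1/2})$-Lipschitz in $\xi$. Gaussian concentration then gives $\psi(L'_l)\le\psi(L_l)-4\nu$ whenever $L_l\ne\emptyset$. Put $L''_l=(1-\gamma)L'_l$ for a small constant $\gamma>0$. By convexity of $F$,
\begin{equation}\label{eq:gap}
\psi(L''_l)\le(1-\gamma)\psi(L'_l)+\gamma\sqrt{\cR(0)}\le(1-\gamma)\psi(L_l)-2\nu.
\end{equation}

\paragraph{Step 3: return to the regression.}
Let $\phi(L)=\min_{b\in L}\|Y-Xb\|/\sqrt n$. Consider a fixed non-empty compact convex $L$ within a bounded distance of $\beta$. The min--max theorem and Gaussian concentration give
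\[
\psi(L)-\nu/2\le\phi(L)\le(\psi(L)+\nu/2)_+
\]
with probability at least $1-e^{-cn}$. When the upper bound is zero, it follows by letting $x\downarrow0$ in that theorem.

With $\nu$ in place of $\nu/2$, these bounds hold simultaneously over any nested family of such sets. Indeed, fix a number $x$. The events $\{\phi(L)<x-\nu/2\}$, for members with $\psi(L)\ge x$, are nested, so their union has probability at most $e^{-cn}$. The same is true of the events $\{\phi(L)>(x+\nu/2)_+\}$, for members with $\psi(L)\le x$. As $\phi\ge0$ and $\psi\le C$, it suffices to take a union over the multiples $x$ of $\nu/2$ in $[-\nu,C+\nu]$.

Apply this to the families $(L_l)$ and $(L''_l)$. By \eqref{eq:gap}, with probability at least $1-e^{-cn}$ we have $\phi(L''_l)\le\phi(L_l)$ for all $l$ with $L_l\ne\emptyset$. On this event, suppose that $b$ lies on the path and $\cR(b)\le t$. Then $b\ne0$, because $\cR(0)>t$, and so $l=h(b)\in(0,\infty)$. Since $b\in L_l$, some point of $L''_l$ has a residual norm no larger than that of $b$. Its penalty is at most $(1-\gamma)l<l$, which contradicts the optimality of $b$. The last sentence of the theorem follows from a union bound. \qed

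\section{Proof of Theorem~\ref{thm:seq}}\label{app:hard}
\subsection*{Part (a)}
The probability in Theorem~\ref{thm:finite} tends to one. By \eqref{eq:lam}, any limit point $\tau$ of $\bar\tau$, along any sequence of $\beta\in\cB$, satisfies $\tau\le\sigma^2+\sum_gv_g\ind\{v_g\le\kappa_g\tau\}$. The right-hand side is non-decreasing in $\tau$ and takes finitely many values. Iterating it from $\tau$ therefore reaches a fixed point that is at least $\tau$, and so $\tau\le\tseq$. \qed

\subsection*{Part (b)}
Given the response, a rotated design consists of one row of marginal correlations and $n-1$ negatively spiked rows. We show that the first row can be simulated without knowing the support.

\paragraph{Set-up.}
Let $\mathcal H=\{g:v_g<\kappa_g\tseq\}$, so that $\tseq=\sigma^2+\sum_{g\in\mathcal H}v_g$. There is nothing to prove if $\mathcal H$ is empty. Choose $a,\rho\in(0,1)$ such that $v_g<\rho(1-a)\kappa_g\tseq$ for all $g\in\mathcal H$. Put
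\[
m=\lfloor\min_gp_g^a\rfloor,\qquad k=\lceil n^{3/4}\rceil,\qquad N=2n-1,\qquad q_g=\lfloor s_g/k\rfloor.
\]
Then $(m,k,N)$ satisfy the conditions of Hypothesis~\ref{hyp}, and $p\le m^C$. Since $s_g\ge cn/\log p\ge cn^{7/8}$, we have $kq_g\sim s_g$.

Take the regions of Appendix~\ref{app:all}. In them fix a known vector $\beta^0$ containing all coefficients of the groups outside $\mathcal H$, and $s_g-kq_g$ coefficients of each group $g\in\mathcal H$. In the rest of region $g\in\mathcal H$, choose $mq_g$ disjoint windows, now of size $M_g=\lfloor p_g/(2Gmq_g)\rfloor$. Then $\log M_g\ge(1-a-o(1))\log p_g$. Give $q_g$ of these windows to each $i\in[m]$. Let $\omega$ be the vector listing $b_g$ with multiplicity $q_g$, for $g\in\mathcal H$. Set
\[
\tau=\sigma^2+k\|\omega\|^2\to\tseq,\qquad\theta=k\|\omega\|^2/\tau .
\]

\paragraph{The reduction.}
Suppose that a polynomial-time estimator attains less than $\tseq$. Given $N$ vectors in $\R^m$, proceed as follows. The first step uses the likelihood encoder of \citet{scp16}, and the second is Gaussian cloning \citep{bbh18}.
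\begin{enumerate}
\item Draw $Y'\sim N(0,\tau I_n)$ and $z\sim N(0,I_p)$, and put $\mu_g=\|Y'\|b_g/\tau$. Independently in each window of region $g$, mark one position $j$, with probability proportional to $e^{\mu_gz_j}$.
\item Let $V\in\R^{p\times m}$ have as its $i$th column the vector $\omega/\|\omega\|$, placed at the marked positions in the windows of $i$. Then $V^TV=I$. Replace each input vector $w$ by $Vw+(I-VV^T)\xi$, with a fresh $\xi\sim N(0,I_p)$.
\item Form the matrix whose first row is $z$ and whose other rows are $n-1$ of these vectors. Multiply it on the left by an orthogonal matrix, depending only on $Y'$, with first column $Y'/\|Y'\|$. Call the result $X$.
\item Compute $\hat\beta$ from $X$ and $Y=Y'+X\beta^0$. Let $u$ be a unit vector parallel to $\hat\beta-\beta^0$. Reject if the mean square of the remaining $n$ vectors along $u$ is below $1-c_0$, for a small constant $c_0>0$.
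\end{enumerate}
This takes time polynomial in $m$. Under the null, the last $n$ vectors are standard Gaussian and independent of $u$, so the size tends to zero.

\paragraph{Power.}
Under the alternative put $\beta'=\|\omega\|V\ind_K$, so that $\beta^0+\beta'\in\cB$. Given $(K,V,z,Y')$, the vectors from step 2 are independent $N(0,I-\beta'\beta'^T/\tau)$. With probability tending to one,
\[
\mu_g^2=(1+o(1))\frac{v_g}{\kappa_g\tseq}\,2\log p_g\le2\rho\log M_g\qquad\text{for all }g\in\mathcal H.
\]

Consider a modified experiment that differs only in the windows belonging to $K$. In each of these, the mark is drawn uniformly, and $\mu_g$ is then added to the marked entry of $z$. The law of the mark given $z$ is the same in both experiments. Given $K$ and $Y'$, the total variation distance for one window is thus
\[
\frac12\E\Big|\frac1{M_g}\sum_j(W_j-1)\Big|,\qquad W_j=e^{\mu_gz_j-\mu_g^2/2}.
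\]
Choose $\alpha\in(0,1]$ with $(1+\alpha)\rho<1$. For independent centred summands, the absolute moment of order $1+\alpha$ of the sum is at most twice the sum of their moments \citep{vbe65}. This gives
\[
\E\Big|\frac1{M_g}\sum_j(W_j-1)\Big|^{1+\alpha}\le4M_g^{-\alpha}e^{\alpha(1+\alpha)\mu_g^2/2}\le4M_g^{-\alpha\{1-(1+\alpha)\rho\}}\le p^{-c}.
\]
At most $s=p^{o(1)}$ windows are modified, so the two experiments are at total variation distance $o(1)$.

In the modified experiment $\beta'$ is independent of $Y'$. Given both, $z\sim N(\|Y'\|\beta'/\tau,I)$, independently of the vectors from step 2. In a true regression $Y'=X\beta'+\sigma\varepsilon$, the rows of $X$ given $Y'$ are independent $N(Y'_i\beta'/\tau,\,I-\beta'\beta'^T/\tau)$. After undoing the rotation in step 3, the two laws differ only in the covariance of the first row, which is $I-\beta'\beta'^T/\tau$ in the true regression and $I$ in the modified experiment. The true density is therefore at most $(1-\theta)^{-1/2}$ times the modified one.

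It follows that, for some $c_1>0$, the reduction yields $\|\hat\beta-\beta^0-\beta'\|^2\le\|\beta'\|^2-c_1$ with probability at least $\sqrt{1-\theta}-o(1)$. On this event $(u^T\beta')^2\ge c_1$, so the remaining vectors have variance at most $1-c_1/\tau$ along $u$. With $c_0=c_1/(2\tseq)$, the power is bounded away from zero. This contradicts Hypothesis~\ref{hyp}. \qed

\paragraph{Low-degree evidence for Hypothesis~\ref{hyp}.}
Let $\ell=|K\cap K'|$ for independent copies $K$ and $K'$. The likelihood ratio has no components of odd degree. The squared norm of its component of degree $2d$ is $\E(\theta\ell/k)^{2d}$ times the coefficient of $x^d$ in $(1-x)^{-N/2}$ \citep{bkw20}. For $1\le d\le\sqrt k/8$, this coefficient is at most $k^{3d/2}/d!$. Since $\pr(\ell\ge j)\le(k^2/m)^j$, we also have $\E\ell^{2d}\le(2d)!\,\E(e^\ell-1)\le C(2d)!\,k^2/m$. These squared norms therefore sum to $O(k^2/m)=o(1)$. Thus no polynomial of degree at most $\sqrt k/4$ separates the two distributions by a non-vanishing multiple of its null standard deviation.

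\end{document}
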